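\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hW}{\widehat W}
\newcommand{\hV}{\widehat V}
\newcommand{\tO}{\widetilde O}
\newcommand{\tS}{t_{\mathrm{SVM}}}
\newcommand{\tM}{t_{\mathrm{MNI}}}

\title{Cross-Entropy Learns More Classes than the Squared Loss\\ in Overparameterized Linear Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many classes an overparameterized linear model can learn when it is trained to convergence on the cross-entropy loss. We work in the Gaussian bi-level ensemble, where the numbers of features and classes grow polynomially with the sample size. The threshold for the squared loss was found by \citet{ws23}. Cross-entropy leads instead to the multiclass SVM, which has no closed form and has been analyzed in this setting only where the two solutions coincide. We find the threshold exponent of the SVM throughout the ensemble: below it the test error vanishes, and above it the SVM is asymptotically no better than guessing. As a consequence, on an open set of parameters the test error tends to $0$ under cross-entropy, and to $1$ under both the squared loss and the one-vs-all logistic loss. The analysis rests on the $L_\infty$ geometry of a loss that the SVM implicitly minimizes, and on a symmetry argument that turns a bound for the average class into a bound for every class.
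\end{abstract}

\section{Introduction}

A linear model with many more features than examples can fit its training set exactly and still predict well \citep{bllt20}. Which fit is found depends on the loss. Gradient descent (GD) leads to the max-margin classifier (SVM) under the logistic loss \citep{soudry18}, and to the minimum-norm interpolator (MNI) under the squared loss. \citet{muth21} asked whether this choice matters for generalization, and showed that for two classes and enough overparameterization the two solutions are identical. \citet{wmt21} extended the equivalence to the multiclass SVM, the one-vs-all SVM and the MNI.

To capture problems with many classes, \citet{sas22} introduced a multiclass \emph{bi-level ensemble}. It has $n$ examples and $n^p$ Gaussian features, of which $n^r$ carry an $n^{-q}$ fraction of the variance, and it has $k\approx n^t$ classes. Proving a conjecture from that work, \citet{ws23} showed that the MNI succeeds when $t$ is below
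\[
\tM=\min\{1-r,\ p+1-2\max\{1,q+r\}\}
\]
and fails above it. They also observed that when $q+r<1$, a classifier that does not interpolate can do better than the MNI.

The corresponding question for cross-entropy has remained open. The analysis of the MNI starts from its closed form, and transfers to the SVM only where the two are equal. Is $\tM$ also the threshold for cross-entropy? Is the suboptimality of the MNI a price of training to convergence, or is it specific to the squared loss?

In this work we answer both questions. We show that the threshold of the multiclass SVM is
\begin{equation}\label{eq:threshold}
\tS=\min\{1-r,\ p+1-2(q+r)\}.
\end{equation}
This equals $\tM$ when $q+r\ge1$, and can be much larger otherwise. For $(p,q,r)=(1.1,0.3,0.5)$, the squared loss fails for every $t>0.1$, while cross-entropy succeeds for every $t<0.5$. The one-vs-all logistic loss has the same exponential tail as cross-entropy, yet we show that it shares the threshold of the squared loss.

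Our starting point is an idea of \citet{sk25}: the cost of having many classes is set by the norm in which the loss is regular. In their worst-case risk bounds for GD, $L_\infty$ geometry costs logarithmic factors in $k$, and Euclidean geometry costs a factor of $k$. We apply this idea to the loss that the limit of GD implicitly minimizes over the strong features. For the SVM, this loss is the squared distance to the margin constraints. Although the distance is Euclidean, the loss satisfies the self-bounding inequality of the $L_\infty$ case. Interference from the weak features can therefore be measured by its largest effect on a single score.

This shows that the average row of the SVM is accurate. That is not yet enough, since a single inaccurate row among $k$ can spoil a constant fraction of the predictions. We complete the argument by showing that any two rows are almost equally accurate. After a few examples are deleted, two classes become exchangeable, and the difference between their errors is then a symmetric, concentrated random variable.

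\subsection{Summary of Contributions}
\begin{itemize}
\item Theorem~\ref{thm:upper} gives a non-asymptotic bound on the test error of the multiclass SVM under a spiked Gaussian model. It does not require the SVM to coincide with the MNI.
\item Theorem~\ref{thm:lower} gives converse bounds. Together, the two theorems establish the threshold \eqref{eq:threshold} (Corollary~\ref{cor:ce}).
\item We show that with polynomially many classes the one-vs-all SVM is the same classifier as the MNI. This yields a separation of $0$ versus $1$ in limiting test error between cross-entropy and the other two losses (Corollary~\ref{cor:sep}).
\end{itemize}
Like the results on the MNI, ours concern the limit of GD and leave aside the boundary case $t=\tS$.

\subsection{Additional related work}

\paragraph{Overparameterized multiclass classification.}
The closest works are \citet{wmt21}, \citet{sas22} and \citet{ws23}. From the latter two we take the model, and the use of the gap between the two largest features of a test point. \citet{hvz25} list multiclass benign overfitting beyond nearly orthogonal Gaussian mixtures as an open direction. Exact asymptotics are available for a fixed number of classes and a dimension proportional to $n$ \citep{lou21,cor23}. Empirically, \citet{hb21} found the squared loss competitive with cross-entropy, but needed to rescale it on tasks with many classes.

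\paragraph{Loss geometry.}
Templates of multiclass losses were introduced by \citet{wangscott24}. The benefit of $L_\infty$ regularity for uniform convergence appears in \citet{lei19} and \citet{rk20}, and \citet{sk25} tie it to templates and to GD. Their separation concerns the surrogate risk on worst-case instances. Ours concerns the classification error of standard losses on Gaussian data.

\paragraph{Implicit losses of max-margin classifiers.}
For two classes, \citet{shamir22} and \citet{zhou22} relate the max-margin classifier in high dimension to the population squared hinge loss. The loss in Section~\ref{sec:loss} is the multiclass counterpart of theirs.

\section{Problem Setup}

We write $v[j]$ for an entry of a vector and $W^j$ for a row of a matrix. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. The notations $a\lesssim b$ and $a=\tO(b)$ mean $a\le C(\log n)^Cb$ for an absolute constant $C$. The sample consists of $n\ge3$ independent examples from the following model.

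\begin{assumption}[Spiked Gaussian data]\label{ass}
Let $2\le k\le s\le n$, $D\ge100n$ and $1/D\le\rho\le1$. For independent $g\sim N(0,I_s)$ and $\xi\sim N(0,I_D)$, the example $(x,y)$ is
\[
x=\big(\sqrt\rho\,g,\ \xi/\sqrt D\big),\qquad y=\arg\max_{j\in[k]}g[j].
\]
\end{assumption}

The test error of $W\in\R^{k\times(s+D)}$ is $\err(W)=\Pr(\exists j\ne y:\langle W^y-W^j,x\rangle\le0)$. Its \emph{signal part} $V\in\R^{k\times s}$ is $\sqrt\rho$ times its first $s$ columns, so $Wx$ equals $Vg$ plus a linear function of $\xi$. Our bounds involve a signal level and a noise level,
\[
c=\frac{\rho n}{k},\qquad \sigma=\sqrt{\frac{n}{kD}}.
\]

\begin{definition}[Bi-level ensemble; \citealp{sas22}]
Fix $p>1$, $0\le t<r<1$, $0<q<p-r$ and a positive integer $c_k$, with $c_k\ge2$ if $t=0$. Let $d=\lfloor n^p\rfloor$, $s=\lfloor n^r\rfloor$, $a=n^{-q}$ and $k=c_k\lfloor n^t\rfloor$. The $d$ features are independent centered Gaussians. The first $s$ have variance $ad/s$ and the others have variance $(1-a)d/(d-s)$. The label is the index of the largest of the first $k$ features.
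\end{definition}

Up to a global scaling, which affects none of the classifiers below, this is Assumption~\ref{ass} for large $n$, with $D=d-s$ and $\rho=a/((1-a)s)$.

Let $X$, $G$ and $\Xi$ be the matrices with rows $x_i$, $g_i$ and $\xi_i$. Then
\[
XX^\top=\rho GG^\top+I+\Gamma,\qquad \Gamma:=\Xi\Xi^\top/D-I.
\]

\subsection{Unregularized Gradient Descent}

Let $K_y=\{v\in\R^k: v[y]-v[j]\ge1\ \ \forall j\neq y\}$. Almost surely $X$ has rank $n$, so each of the following sets of constraints has a unique solution of minimum Frobenius norm:
\begin{align*}
\hW&:\quad Wx_i\in K_{y_i}\ \ \forall i &&\text{(multiclass SVM)},\\
W_{\rm OvA}&:\quad (2\cdot\one\{y_i=j\}-1)\langle W^j,x_i\rangle\ge1\ \ \forall i,j&&\text{(one-vs-all SVM)},\\
W_{\rm MNI}&:\quad Wx_i=e_{y_i}\ \ \forall i&&\text{(MNI)}.
\end{align*}
Run GD from zero with a sufficiently small constant step size. Under cross-entropy it converges in direction to $\hW$ (\citealp{soudry18,ravi24}; Lemma~\ref{lem:gd} in Appendix~\ref{app:examples} gives the form we use). Under the sum of the $k$ one-vs-all logistic losses it converges in direction to $W_{\rm OvA}$ \citep[Theorem~3, applied to each row]{soudry18}. Under the squared loss it converges to $W_{\rm MNI}$. If every class occurs in the sample, each limit has distinct rows, so the test error of the iterates converges to that of the limit.

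\subsection{The Implicit Loss and its Template}\label{sec:loss}

The weak features of different examples are nearly orthonormal. They let the SVM move the scores of one example by a vector $b$ at a cost of about $\|b\|_2^2$. This suggests the loss
\[
\ell(u,y)=\tfrac12\operatorname{dist}_2(u,K_y)^2 .
\]
It depends only on the margins $m[j]=u[y]-u[j]$, through the template $\frac12\min_a\{a^2+\sum_{j\ne y}(1-m[j]-a)_+^2\}$.

\begin{definition}[Complementary pair]
Let $Q_y=\{\sum_{j\ne y}\beta_j(e_y-e_j):\beta_j\ge0\}$. A pair $(v,b)\in K_y\times Q_y$ is \emph{complementary} if $\langle b,v\rangle=b[y]$.
\end{definition}

Every $(v,b)\in K_y\times Q_y$ has $\langle b,v\rangle\ge b[y]$. Hence two complementary pairs for the same label satisfy
\begin{equation}\label{eq:mono}
\langle b-b',v-v'\rangle\le0 .
\end{equation}
The KKT conditions give two sources of such pairs. First, $\hW=BX$ for a matrix $B\in\R^{k\times n}$ whose columns $b_i$ make $(\hW x_i,b_i)$ complementary. The signal part of $\hW$ is then $\hV=\rho BG$. Second, if $u+b$ is the projection of $u$ on $K_y$, then $(u+b,b)$ is complementary and $\nabla\ell(u,y)=-b$.

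The geometric fact that we exploit is that every $b\in Q_y$ satisfies
\begin{equation}\label{eq:geom}
\|b\|_1=2b[y],\qquad b[y]\le\|b\|_2\le\sqrt2\,b[y].
\end{equation}
In particular $\|\nabla\ell\|_1^2\le8\ell$. This is the self-bounding inequality that \citet{sk25} obtain from $L_\infty$-smoothness. It holds here even though $\ell$ has no $L_\infty$-smoothness constant independent of $k$. For the squared loss $\frac12\|u-e_y\|_2^2$, the best constant in the same inequality is $2k$.

\section{Risk Bounds for the Multiclass SVM}\label{sec:upper}

Our main result is the following upper bound.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass},
\[
\E[\err(\hW)]=\tO(\sqrt\epsilon),\qquad\text{where}\quad \epsilon=\frac{\rho s+\sigma}{\min\{1,c\}} .
\]
\end{theorem}

Since $\rho s/c=ks/n$, the quantity $\epsilon$ lies between one and two times
\begin{equation}\label{eq:eps}
\max\{\rho s,\ \sigma,\ ks/n,\ \sigma/c\}.
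\end{equation}
We describe the two parts of the argument and then combine them. The lemmas are proved in Appendix~\ref{app:upper}.

\subsection{Implications of Template Geometry for the Average Class}

We compare $\hV$ with the population solution
\[
V_*=\arg\min_{V\in\R^{k\times s}}\ \frac{\|V\|_F^2}{2\rho n}+\E\,\ell(Vg,y).
\]
Let $\Pi=[\,I_k-\frac1k\one\one^\top,\ 0\,]\in\R^{k\times s}$. Let $\Delta$ be the gap between the two largest of $g[1],\dots,g[k]$, and put $\kappa=2+\sqrt{2\log 2k}$.

\begin{lemma}\label{lem:gap}
$\Pr(\Delta\le\eta)\le\kappa\eta$ for all $\eta\ge0$, and $\Pr(\Delta\le\eta)\ge\eta/8$ for $\eta\in[0,1]$.
\end{lemma}

\begin{lemma}\label{lem:pop}
We have $V_*=\gamma\Pi$ with $0<\gamma\le4\kappa c$. Let $b_*(g)=-\nabla\ell(V_*g,y)$, $h(g)=(1-\gamma\Delta)_+$ and $\mu=\E h$. Then $V_*=\rho n\,\E[b_*g^\top]$, and
\[
\|b_*\|_2\le h\le 1,\qquad \|V_*\|_F^2\le\rho n\mu,\qquad \mu\ge\frac1{32\sqrt n},\qquad c\mu\min\{1,c\}\lesssim\gamma^2 .
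\]
\end{lemma}

The proof shows that for $c\le1$ the signal $\gamma$ is of order $c$, up to logarithms. With the squared loss in place of $\ell$, the population solution would be $\frac{\rho n}{1+\rho n}\E[e_yg^\top]$, whose signal never exceeds $\tO(1/k)$. This accounts for the difference between the two thresholds.

Define
\begin{equation}\label{eq:delta}
\delta^2=c\mu(\rho s+\sigma),\qquad\text{so that}\qquad\delta^2\lesssim\gamma^2\epsilon
\end{equation}
by Lemma~\ref{lem:pop}, and define the event
\[
\mathcal G=\Big\{\|\Gamma\|_\op\le5\sqrt{n/D}\ \text{ and }\ \textstyle\sum_ih(g_i)\le2n\mu\Big\}.
\]
On $\mathcal G$ we have $\|\Gamma\|_\op\le\frac12$, and hence $XX^\top\succeq\frac12I$.

\begin{lemma}\label{lem:avg}
On $\mathcal G$ we have $\|\hW\|_F^2\le5n\mu$. Moreover, there is an event $\mathcal E_1\subseteq\mathcal G$ of probability $1-O(1/n)$ such that
\[
\E\big[\one_{\mathcal E_1}\|\hV-V_*\|_F^2\big]\lesssim k\delta^2 .
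\]
\end{lemma}

When $c$ is polynomially large, $\mu$ is small, and the norm bound already implies consistency through standard margin bounds. For $c\le1$ that route gives nothing, and the second claim is needed. Its proof pairs the interference from the weak features, which is $\tO(\sigma)$ in each score, with the $L_1$ norm of the dual variables. By \eqref{eq:geom}, this loses no factor of $k$.

\subsection{From the Average Class to Every Class}

We need two deterministic stability properties. A subscript $M\subset[n]$ selects the corresponding rows of $G$ or $X$, and the corresponding columns of $B$.

\begin{lemma}\label{lem:stab}
Let $W=BX$ be the SVM of a sample with $\|\Gamma\|_\op\le\frac12$, and let $V$ be its signal part.
\begin{enumerate}
\item[(a)] If $W'$ is the SVM of a sample with the same labels and with $X'X'^\top\succeq\frac12I$, then $\|W'-W\|_F\le5\|W\|_F\|X'-X\|_F$.
\item[(b)] If $W'$ is the SVM after the examples in $M$ are deleted, and $V'$ is its signal part, then
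\begin{align*}
\|W'-W\|_F^2&\le(\rho\|G_M\|_\op^2+2)\,\|B_M\|_F^2,\\
\|V'-V\|_F^2&\le8\rho\,(\rho\|G_M\|_\op^2+\|\Gamma\|_\op^2)\,\|B_M\|_F^2 .
\end{align*}
\end{enumerate}
\end{lemma}

Part (b) lets us equalize the sizes of any two classes. Given the labels, the data are Gaussian conditioned on a convex cone, so part (a) then shows that the errors of the two rows are close. The outcome is the next lemma.

\begin{lemma}\label{lem:all}
There is an absolute constant $C_0$ such that, if $\epsilon\le 1/(C_0\log^{C_0}n)$, then on an event $\mathcal E_2$ of probability $1-O(1/n)$,
\[
\max_j\|\hW^j\|_2^2\lesssim\frac{n\mu}k,\qquad
\max_j\|\hV^j-V_*^j\|_2\le\frac{\|\hV-V_*\|_F}{\sqrt k}+\tO(\delta).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We may assume that $\epsilon\le1$ is as small as Lemma~\ref{lem:all} requires, since otherwise the bound is trivial. Fix a sample in $\mathcal E=\mathcal E_1\cap\mathcal E_2$. For a test point, write $\hW x=\gamma\Pi g+e$. Each $e[j]$ is a centered Gaussian with variance at most
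\[
\zeta^2:=\max_j\Big(\|\hV^j-V_*^j\|_2^2+\|\hW^j\|_2^2/D\Big).
\]
By Lemma~\ref{lem:all}, and since $\sigma\le c$ by \eqref{eq:eps}, we have $\|\hW^j\|_2^2/D\lesssim\mu\sigma^2\le\delta^2$. Lemmas~\ref{lem:avg} and~\ref{lem:all} therefore give $\E[\one_{\mathcal E}\zeta^2]\lesssim\delta^2$.

A mistake requires $\gamma\Delta\le2\|e\|_\infty$. Also $\|e\|_\infty\le\zeta\sqrt{2\log(2kn)}$ except with probability $1/n$. By Lemma~\ref{lem:gap} and a union bound,
\[
\err(\hW)\le\frac1n+\frac{2\kappa\zeta\sqrt{2\log(2kn)}}{\gamma}.
\]
Taking expectations and using \eqref{eq:delta} gives $\E[\err(\hW)]\lesssim1/n+\delta/\gamma\lesssim\sqrt\epsilon$, because $1/n\le\epsilon$.
\end{proof}

\section{Tightness of the Threshold}\label{sec:lower}

In the bi-level ensemble the first two terms of \eqref{eq:eps} always vanish. We now show that each of the other two is a real obstruction.

\begin{theorem}\label{thm:lower}
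Under Assumption~\ref{ass}:
\begin{enumerate}
\item[(i)] If $s\ge3$, then $\E[\err(\hW)]\ge1-O\big(1/\sqrt{\log k}+\sqrt{n/(ks)}\,\log k\big)$.
\item[(ii)] If $k\le\sqrt n$, then $\E[\err(\hW)]\ge1-\frac1k-\tO(\chi^{1/4}+\frac1n)$, where $\chi=\frac c\sigma+\frac{c^2}{\sigma^2}\big(1+\frac{ks}n\big)$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first applies to every algorithm that is not told the directions of the classes.

\begin{lemma}\label{lem:info}
Let $s\ge3$, let $\Theta$ consist of the first $k$ rows of a uniformly random element of $SO(s)$, and replace the label by $y=\arg\max_j\langle\Theta^j,g\rangle$. The output $f$ of any learning algorithm satisfies
\[
\Pr(f(x)=y)=O\big(1/\sqrt{\log k}+\sqrt{n/(ks)}\,\log k\big),
\]
where the probability is over $\Theta$, the sample, the algorithm and the test point.
\end{lemma}

The second says that a classifier which satisfies the margin constraints with a weak signal part is close to guessing. Let $n_j$ be the size of class $j$, and let $Z=[G,\Xi]$.

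\begin{lemma}\label{lem:weak}
Suppose that $\min_jn_j\ge n/(2k)$ and $\|Z\|_\op\le2\sqrt D$. If $Wx_i\in K_{y_i}$ for all $i$ and $W$ has signal part $V$, then
\[
1-\err(W)\le\frac1k+7\Big(\frac{\kappa\|V\|_F}{\sigma\sqrt k}\Big)^{1/2}.
\]
\end{lemma}

For the first lemma, there are only $k^n$ labelings of the sample, while an upper bound on the accuracy of each fixed classifier is sharply concentrated in $\Theta$. For the second, the margin constraints show that a small shift along a class mean helps that class as much as its true signal does. Such a shift barely changes the distribution of a test point. The proofs, and the derivation of Theorem~\ref{thm:lower}, are in Appendix~\ref{app:lower}.

\section{Examples}\label{sec:examples}

We now specialize to the bi-level ensemble and compare the three losses. All limits are as $n\to\infty$.

\subsection{Cross-entropy}

Up to constant factors,
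\[
\rho s=n^{-q},\qquad\sigma=n^{(1-p-t)/2},\qquad\frac{ks}n=n^{t-(1-r)},\qquad\frac\sigma c=n^{(t-(p+1-2(q+r)))/2}.
\]
If $t<\tS$, all four are polynomially small and Theorem~\ref{thm:upper} applies. If $t>1-r$, then $k\to\infty$ and Theorem~\ref{thm:lower}(i) applies. If $p+1-2(q+r)<t\le1-r$, then $t<\frac12$, $ks/n=O(1)$ and $c/\sigma$ is polynomially small, so Theorem~\ref{thm:lower}(ii) applies. This proves the following.

\begin{corollary}\label{cor:ce}
In the bi-level ensemble, $\E[\err(\hW)]\to0$ at a polynomial rate if $t<\tS$, and $\E[\err(\hW)]\ge1-1/k-o(1)$ if $t>\tS$.
\end{corollary}

By Lemma~\ref{lem:info}, whenever $\tS=1-r$ no algorithm has a larger threshold without prior knowledge of the class directions.

\subsection{Squared and one-vs-all losses}

Both of these losses are sums of $k$ univariate terms, as are the Euclidean hard instances of \citet{sk25}. For $t>0$, the main theorem of \citet{ws23} states that $\E[\err(W_{\rm MNI})]$ tends to $0$ if $t<\tM$ and to $1$ if $t>\tM$. They center the one-hot labels, which does not change the classifier. The next lemma, proved in Appendix~\ref{app:examples}, transfers their theorem to the one-vs-all SVM.

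\begin{lemma}\label{lem:ova}
In the bi-level ensemble with $t>0$, the matrices $W_{\rm OvA}$ and $W_{\rm MNI}$ define the same classifier with probability $1-o(1)$.
\end{lemma}

Since $\tM\le p-1$, we obtain the announced separation.

\begin{corollary}\label{cor:sep}
In the bi-level ensemble with $p-1<t<\tS$,
\[
\E[\err(\hW)]\to0,\qquad\E[\err(W_{\rm OvA})]\to1,\qquad\E[\err(W_{\rm MNI})]\to1 .
\]
\end{corollary}

One such instance is $(p,q,r,t)=(1.1,0.3,0.5,0.3)$. All three classifiers have zero training error on it, and only the one trained with cross-entropy generalizes.

\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

Besides the Chernoff and Bernstein inequalities, we use two standard facts.
\begin{itemize}
\item[(F1)] For $a\le b$, with probability at least $1-2e^{-u^2/2}$ all $a$ singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+u$ of $\sqrt b$ \citep{ds01}.
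\item[(F2)] If $Z$ is a standard Gaussian vector conditioned on a convex set of positive measure and $F$ is $L$-Lipschitz, then $\Pr(|F(Z)-\E F(Z)|>Lu)\le2e^{-u^2/2}$. Indeed, $Z$ is a $1$-Lipschitz image of a standard Gaussian vector \citep{caf00}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Given the second largest value $m$, the largest is a standard Gaussian conditioned to exceed $m$. Thus
\[
\Pr(\Delta\le\eta\mid m)=1-\exp\Big(-\int_m^{m+\eta}\lambda(u)\,du\Big),
\]
where $\lambda$ is the Gaussian hazard rate. It is increasing, with $\lambda(0)=\sqrt{2/\pi}$ and $\lambda(u)\le u_++1$. Let $\eta\le1$. The display is at most $\eta(m_++2)$, and $\E m_+\le\E\max_{j\le k}|g[j]|\le\sqrt{2\log2k}$. The display is at least $\eta/2$ when $m\ge0$, which has probability at least $1/4$. For $\eta>1$ the upper bound is trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
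The objective is strongly convex and differentiable, and stationarity gives $V_*=\rho n\E[b_*g^\top]$. In particular $\one^\top V_*=0$. The objective is invariant under applying the same permutation to the rows and to the first $k$ columns, and under negating the other columns. By uniqueness, $V_*=\gamma\Pi$ for some $\gamma\in\R$.

Put $\alpha=b_*[y]\ge0$. Taking the inner product with $\Pi$ gives $\gamma(k-1)=\rho n\E\langle b_*,\Pi g\rangle$. Since $b_*\in Q_y$,
\[
\alpha\Delta\le\langle b_*,\Pi g\rangle\le2\alpha\max_{j\le k}|g[j]| .
\]
Hence $\gamma\ge c\,\E[\alpha\Delta]\ge0$. Now $V_*g+he_y\in K_y$, so $\|b_*\|_2\le h\le1$. The constraint of the runner-up class $j$ gives $1-\gamma\Delta\le b_*[y]-b_*[j]\le2\alpha$. Therefore $h/2\le\alpha\le h$, and the display also gives $\gamma\le4\kappa c$.

By complementarity and stationarity,
\[
\mu\ge\E\alpha=\E\langle b_*,V_*g+b_*\rangle\ge\|V_*\|_F^2/(\rho n).
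\]
In particular $\gamma^2\le n$.

Let $\theta=1/\max\{1,\gamma\}$. By Lemma~\ref{lem:gap}, the event $\theta/(32\kappa)<\Delta\le\theta/2$ has probability at least $\theta/16-\theta/32=\theta/32$. Whenever $\Delta\le\theta/2$ we have $h\ge\frac12$ and $\alpha\ge\frac14$. It follows that
\[
\mu\ge\frac12\cdot\frac\theta{16}\ge\frac1{32\sqrt n},\qquad
\gamma\ge c\,\E[\alpha\Delta]\ge\frac{c\,\theta^2}{4096\kappa}>0 .
\]
If $\gamma\le1$, then $c\lesssim\gamma$, so $c\mu\min\{1,c\}\le c^2\lesssim\gamma^2$. If $\gamma>1$, then $c\lesssim\gamma^3$ and $\mu\le\Pr(\Delta\le1/\gamma)\le\kappa/\gamma$, so $c\mu\lesssim\gamma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
By (F1) with $u=\sqrt n$, and by Chernoff's inequality with $n\mu\ge\sqrt n/32$, we have $\Pr(\mathcal G)=1-O(1/n)$. Let $B_*$ have columns $b_*(g_i)$, and let $S_*=V_*G^\top+B_*$. Corresponding columns of $S_*$ and $B_*$ are complementary.

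\emph{The norm.} On $\mathcal G$, the matrix $[\,V_*/\sqrt\rho,\ B_*(I+\Gamma)^{-1}\Xi/\sqrt D\,]$ has training scores $S_*$, so it is feasible. Thus
\[
\|\hW\|_F^2\le\|V_*\|_F^2/\rho+2\|B_*\|_F^2\le5n\mu .
\]
Complementarity gives $\sum_ib_i[y_i]=\langle B,\hW X^\top\rangle=\|\hW\|_F^2$. So by \eqref{eq:geom}, the matrix $H=B-B_*$ satisfies
\begin{equation}\label{eq:l1}
\|H\|_1\le2\|\hW\|_F^2+2\textstyle\sum_ih(g_i)\le14n\mu .
\end{equation}

\emph{The comparison.} Let $R=\rho B_*G-V_*$. Then
\[
\hW X^\top-S_*=HXX^\top+RG^\top+B_*\Gamma .
\]
By \eqref{eq:mono}, the inner product of this matrix with $H$ is nonpositive. Hence
\[
\|HX\|_F^2\le\|HG\|_F\|R\|_F+\|H\|_1\|B_*\Gamma\|_\infty .
\]
Since $\sqrt\rho\|HG\|_F\le\|HX\|_F$, this implies $\|HX\|_F^2\le\|R\|_F^2/\rho+2\|H\|_1\|B_*\Gamma\|_\infty$. Using $\hV-V_*=\rho HG+R$ and \eqref{eq:l1}, we obtain on $\mathcal G$
\begin{equation}\label{eq:comp}
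\|\hV-V_*\|_F^2\le4\|R\|_F^2+56\rho n\mu\,\|B_*\Gamma\|_\infty .
\end{equation}

\emph{The two error terms.} The matrix $R/\rho$ is a sum of $n$ independent centered copies of $b_*g^\top$. So $\E\|R\|_F^2\le\rho^2n\E[h\|g\|_2^2]$. Truncating $g[a]^2$ at $2\log n$ gives $\E[h\,g[a]^2]\le2\mu\log n+\tO(1/n)\lesssim\mu$ for each $a$. Thus $\E\|R\|_F^2\lesssim\rho^2n\mu s$.

Next, $\|B_*^j\|_2^2$ is a sum of $n$ independent variables in $[0,1]$, each with mean at most $1/k$ by symmetry. So $\max_j\|B_*^j\|_2^2\lesssim n/k$ with probability $1-O(1/n)$. The matrix $B_*$ is independent of $\Xi$. If $\Xi_a$ denotes column $a$ of $\Xi$, then
\[
(B_*\Gamma)_{ji}=\frac1D\sum_{a=1}^D\Big(\langle B_*^j,\Xi_a\rangle\,\Xi_a[i]-B_*^j[i]\Big).
\]
Given $B_*$, the summands are independent and centered, with subexponential norm $O(\|B_*^j\|_2)$. Bernstein's inequality and a union bound give $\|B_*\Gamma\|_\infty\lesssim\sigma$ with probability $1-O(1/n)$.

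Let $\mathcal E_1$ be the intersection of this event with $\mathcal G$. Since $\rho n=kc$, the claim follows from \eqref{eq:comp}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
(a) Write $W'=B'X'$, $N=X'-X$ and $Y=(B'-B)X'$. Then $W'-W=Y+BN$, and the training scores differ by $(W'-W)X'^\top+WN^\top$. By \eqref{eq:mono},
\[
\langle Y,Y+BN\rangle+\langle B'-B,WN^\top\rangle\le0 .
\]
The lower bounds on the Gram matrices give $\|B\|_F\le\sqrt2\|W\|_F$ and $\|B'-B\|_F\le\sqrt2\|Y\|_F$. Hence $\|Y\|_F\le2\sqrt2\|W\|_F\|N\|_F$, and so $\|W'-W\|_F\le3\sqrt2\|W\|_F\|N\|_F$.

(b) Write $W'=B'X_{M^c}$, $H=B'-B_{M^c}$, $Y=HX_{M^c}$ and $A=B_MX_M$. Then $W'-W=Y-A$. Applying \eqref{eq:mono} to the retained examples gives $\|Y\|_F^2\le\langle Y,A\rangle$. Therefore $\|Y-A\|_F^2\le\|A\|_F^2$, which implies the first bound.

For the second, note that $X_{M^c}X_M^\top$ is $\rho G_{M^c}G_M^\top$ plus a submatrix of $\Gamma$. Since $\sqrt\rho\|HG_{M^c}\|_F\le\|Y\|_F$ and $\|H\|_F\le\sqrt2\|Y\|_F$,
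\[
\|Y\|_F^2\le\langle Y,A\rangle\le\|Y\|_F\big(\sqrt\rho\|G_M\|_\op+\sqrt2\|\Gamma\|_\op\big)\|B_M\|_F .
\]
Finally $V'-V=\rho HG_{M^c}-\rho B_MG_M$, so
\[
\|V'-V\|_F\le\sqrt\rho\|Y\|_F+\rho\|G_M\|_\op\|B_M\|_F\le2\sqrt\rho\big(\sqrt\rho\|G_M\|_\op+\|\Gamma\|_\op\big)\|B_M\|_F .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:all}]
None of the factors hidden below depends on $C_0$. By \eqref{eq:eps} and $k\le s$, we have $\rho k\le\rho s\le\epsilon$ and $k^2/n\le\epsilon$.

\emph{Typical labels.} Call a label vector $\mathbf y$ typical if $\Pr(\mathcal G\mid\mathbf y)\ge7/8$ and $|n_j-n/k|\le3\sqrt{(n/k)\log n}$ for all $j$. By Markov's and Chernoff's inequalities, $\mathbf y$ is typical with probability $1-O(1/n)$. In that case all class sizes are at least $n/(2k)$, and they differ by at most $m_0=\lceil6\sqrt{(n/k)\log n}\,\rceil$. By (F1) and a union bound over at most $n^{m_0}$ sets, with probability $1-O(1/n)$,
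\begin{equation}\label{eq:GM}
\|G_M\|_\op^2\lesssim s+\sqrt{n/k}\qquad\text{for all }M\text{ with }|M|\le m_0 .
\end{equation}

\emph{Two exchangeable classes.} Condition on a typical $\mathbf y$. Then $Z=[G,\Xi]$ is a standard Gaussian matrix conditioned on a convex cone. Fix distinct classes $j,l$ with $m=n_j-n_l\ge0$. If $m>0$, choose $\lfloor n_j/m\rfloor$ disjoint blocks of $m$ examples from class $j$, as a function of $\mathbf y$ only. If $m=0$, use a single empty block.

For a block $M$, let $W'$ be the SVM without $M$, with signal part $V'$. Let $F(Z)$ be either of
\[
\|W'^j\|_2-\|W'^l\|_2,\qquad \rho^{-1/2}\big(\|V'^j-V_*^j\|_2-\|V'^l-V_*^l\|_2\big).
\]
Consider the map that swaps coordinates $j$ and $l$ in each retained $g_i$, and then exchanges the retained examples of the two classes by a fixed bijection. It permutes the entries of $Z$ and preserves the cone, so it preserves the conditional law. It acts on $W'$ by swapping rows $j,l$ and columns $j,l$. This operation fixes $V_*$, so the map negates $F$. Hence $F$ has a symmetric conditional law.

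On $\mathcal G$ we have $\|W'\|_F^2\le\|\hW\|_F^2\le5n\mu$, and the reduced sample satisfies the hypotheses of Lemma~\ref{lem:stab}. Also $X$ is a $\sqrt\rho$-Lipschitz function of $Z$, because $\rho\ge1/D$. By Lemma~\ref{lem:stab}(a), $F$ is $L$-Lipschitz on the intersection of $\mathcal G$ with the cone, where $L=10\sqrt{5\rho n\mu}$.

Let $\bar F$ be an $L$-Lipschitz extension from this set to the whole space. Each of the events $\bar F\ge0$ and $\bar F\le0$ has conditional probability at least $3/8>2e^{-2}$. So (F2) gives $|\E[\bar F\mid\mathbf y]|\le2L$. Applying (F2) again, $|\bar F|\le L(2+\sqrt{10\log n})$ except with conditional probability $2n^{-5}$. There are at most $2n^3$ choices of the pair, the block and the function. Thus there is an event $\mathcal E_2\subseteq\mathcal G$ of probability $1-O(1/n)$ on which $\mathbf y$ is typical, \eqref{eq:GM} holds, and
\begin{equation}\label{eq:F}
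|F|\lesssim\sqrt{\rho n\mu}\qquad\text{for all these choices}.
\end{equation}

\emph{A light block.} Work on $\mathcal E_2$, and let $\omega=\max_j\|\hW^j\|_2$. By \eqref{eq:geom},
\[
\sum_{i:y_i=j}\|b_i\|_2^2\le2\|B^j\|_2^2\le4\|\hW^j\|_2^2\le4\omega^2 .
\]
When $m>0$ there are at least $n_j/(2m)$ blocks. So for each pair of classes, some block $M$ has
\[
\|B_M\|_F^2\le8m\omega^2/n_j\lesssim\sqrt{k/n}\;\omega^2 .
\]
For this block, Lemma~\ref{lem:stab}(b) and \eqref{eq:GM} give
\begin{align}
\|W'-\hW\|_F^2&\lesssim\big(\sqrt{k/n}+\rho\big)\omega^2\lesssim\sqrt\epsilon\,\omega^2,\label{eq:dW}\\
\|V'-\hV\|_F^2&\lesssim\rho\big(\rho s\sqrt{k/n}+\rho+\sqrt{nk}/D\big)\omega^2\lesssim\rho(\rho s+\sigma)\,\omega^2 .\label{eq:dV}
\end{align}
The last step uses $\sqrt{nk}/D=\sigma k/\sqrt D\le\sigma$.

\emph{Conclusion.} Apply \eqref{eq:F} and \eqref{eq:dW} to the longest and shortest rows of $\hW$. The shortest has squared norm at most $5n\mu/k$, so
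\[
\omega\le\sqrt{5n\mu/k}+\tO(\sqrt{\rho n\mu})+\tO(\epsilon^{1/4})\,\omega .
\]
For $C_0$ large enough the last term is at most $\omega/2$. Since $\rho\le1/k$, we get $\omega^2\lesssim n\mu/k$.

Now \eqref{eq:dV} reads $\|V'-\hV\|_F\lesssim\delta$. Apply this and \eqref{eq:F} to the longest and shortest rows of $\hV-V_*$:
\[
\max_j\|\hV^j-V_*^j\|_2\le\|\hV-V_*\|_F/\sqrt k+\tO(\rho\sqrt{n\mu})+\tO(\delta).
\]
Finally, $\rho^2n\mu=c\mu\rho k\le\delta^2$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Let $L=\sqrt{\log k}$. For a fixed classifier $f$, put $A_j=\{f(x)=j\}$ and $J=\{j:\Pr(A_j)\le L/k\}$, and define
\[
F_f(\Theta)=\sum_{j\in J}\E_x\big[\one_{A_j}|\langle\Theta^j,g\rangle|\big].
\]
Fix $\Theta$. The label is uniform and at most $k/L$ classes lie outside $J$, so $\Pr(y\notin J)\le1/L$. The maximum of $k$ independent standard Gaussians is below $L$ with probability $\exp(-\Omega(\sqrt k/L))=O(1/L)$. Outside these two events, a correct prediction has $f(x)\in J$ and $\langle\Theta^{f(x)},g\rangle\ge L$. By Markov's inequality,
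\begin{equation}\label{eq:acc}
\Pr\nolimits_x(f(x)=y)\le O(1/L)+F_f(\Theta)/L .
\end{equation}

Each row of $\Theta$ is uniform on the sphere, so $\E_\Theta F_f\le\E\|g\|_2/\sqrt s\le1$. For $j\in J$ and a unit vector $u$, truncation at $\sqrt{2\log k}$ gives
\[
\E\big[\one_{A_j}|\langle u,g\rangle|\big]\le(L\sqrt{2\log k}+1)/k .
\]
Hence $F_f$ is $\Lambda$-Lipschitz in Frobenius norm, with $\Lambda=O(\log k/\sqrt k)$. A $\Lambda$-Lipschitz function on $SO(s)$ exceeds its mean by $u$ with probability at most $\exp(-\Omega(su^2/\Lambda^2))$ \citep[Theorem~5.17]{meckes19}.

Condition on the unlabeled training points and on the randomness of the algorithm. These are independent of $\Theta$. The output is then one of at most $k^n$ fixed classifiers, and the expected maximum of $F_f$ over them is at most $1+O(\Lambda\sqrt{n\log k/s})$. Substituting in \eqref{eq:acc} proves the lemma.
\end{proof}

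\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Let $A_j$ be the set of points at which score $j$ is strictly largest. These sets are disjoint. Let $(x,y)$ be a test example, and obtain $x^{(j)}$ by swapping $g[j]$ and $g[y]$. Then $x^{(j)}$ has the law of a test point from class $j$, so
\[
1-\err(W)=\frac1k\sum_j\Pr(x^{(j)}\in A_j).
\]
We have $Wx^{(j)}-Wx=(g[y]-g[j])\,V(e_j-e_y)$. The label $y$ is uniform and independent of $\max_{a\le k}|g[a]|$. Therefore
\[
\frac1k\sum_j\E\|Wx^{(j)}-Wx\|_\infty\le\nu:=4\kappa\|V\|_F/\sqrt k .
\]

Let $\bar x_j$ be the mean of the training points of class $j$, and let $\bar z_j$ be the mean of the corresponding rows of $Z$. The margin constraints give $\langle W^j-W^l,\bar x_j\rangle\ge1$ for all $l\ne j$. So for any $\eta>0$, if $x^{(j)}\in A_j$ and $\|Wx^{(j)}-Wx\|_\infty\le\eta$, then $x+2\eta\bar x_j\in A_j$. The total variation distance between the laws of $x+2\eta\bar x_j$ and $x$ is at most
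\[
\eta\|\bar z_j\|_2\le\eta\|Z\|_\op/\sqrt{n_j}\le3\eta/\sigma .
\]
By Markov's inequality and disjointness, $1-\err(W)\le\nu/\eta+1/k+3\eta/\sigma$. Optimizing over $\eta$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The SVM is equivariant under rotations of $g$, so its expected error in the model of Lemma~\ref{lem:info} does not depend on $\Theta$. This proves (i).

For (ii), the hypotheses of Lemma~\ref{lem:weak} hold with probability $1-O(1/n)$, by Chernoff's inequality and (F1). Lemmas~\ref{lem:pop} and~\ref{lem:avg}, with $\mu\le1$ and $\rho s=cks/n$, give
\[
\E\big[\one_{\mathcal E_1}\|\hV\|_F^2/k\big]\lesssim\gamma^2+\delta^2\lesssim c^2(1+ks/n)+c\sigma=\chi\sigma^2 .
\]
The claim follows from Lemma~\ref{lem:weak} and Jensen's inequality.
\end{proof}

\section{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Lemma~\ref{lem:ova}]
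We use the leave-one-out criterion of \citet{hmx21}. Fix a class $j$ and an example $i$. Let $u\in\{\pm1\}^n$ be the one-vs-all labels of class $j$, and let $w$ be their minimum-norm interpolant on the sample without example $i$.

In this paragraph only, $G$, $\Gamma$ and $u$ refer to that reduced sample, and $A=I+\Gamma$. With probability $1-O(n^{-3})$, the singular values of $G$ lie in $[\sqrt n/2,2\sqrt n]$, and
\[
\|\Gamma\|_\op\le5\sqrt{n/D},\qquad \|G^\top\one\|_2\lesssim\sqrt{ns},\qquad n_j\le2n/k .
\]
On this event $\|w\|_2^2\le2n$. The signal part of $w$ is
\[
v=\rho G^\top(\rho GG^\top+A)^{-1}u=(\rho^{-1}I+G^\top A^{-1}G)^{-1}G^\top A^{-1}u .
\]
Here $G^\top A^{-1}G\succeq\frac n6I$, $\|A^{-1}-I\|_\op\le2\|\Gamma\|_\op$ and $\|G^\top u\|_2\le\|G^\top\one\|_2+2\|G\|_\op\sqrt{n_j}$. Since $x_i$ is independent of $w$, the prediction $\langle w,x_i\rangle$ is conditionally a centered Gaussian, with variance at most
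\[
\|v\|_2^2+\|w\|_2^2/D\lesssim s/n+1/k+n/D .
\]
This is polynomially small when $t>0$. A union bound shows that, with probability $1-o(1)$, we have $|\langle w,x_i\rangle|<1$ for all $i,j$.

Return to the full sample and let $P=(XX^\top)^{-1}$. By the Schur complement formula,
\[
(Pu)[i]=P_{ii}\,(u[i]-\langle w,x_i\rangle),
\]
which has the sign of $u[i]$. So $X^\top Pu$ satisfies the KKT conditions of the binary SVM of class $j$. Thus $W_{\rm OvA}^j=2W_{\rm MNI}^j-X^\top P\one$ for every $j$, and the two classifiers agree.
\end{proof}

The last lemma is not new. We include the argument of \citet{ji20} to make clear that no condition on the dual variables is needed.

\begin{lemma}\label{lem:gd}
Let $\mathcal L(W)=\sum_i\log\big(1+\sum_{j\ne y_i}e^{-\langle W^{y_i}-W^j,x_i\rangle}\big)$, and suppose that the sample is separable. The iterates $W_T$ of GD on $\mathcal L$ with a constant step size at most $1/\|X\|_\op^2$ converge in direction to $\hW$.
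\end{lemma}

\begin{proof}
The function $\mathcal L$ is positive, convex and $\|X\|_\op^2$-smooth, with infimum $0$. So $\mathcal L(W_T)\to0$, the norms $R_T=\|W_T\|_F$ tend to infinity, and the steps $N_T=W_{T+1}-W_T$ are square summable.

Let $m=1/\|\hW\|_F$ and $\bar W=m\hW$, and fix $\beta>1$. Some margin of $W_T$ is at most $mR_T$. Hence for large $T$,
\[
\mathcal L(\beta R_T\bar W)\le nke^{-\beta mR_T}\le\log(1+e^{-mR_T})\le\mathcal L(W_T).
\]
By convexity, $\langle N_T,\beta R_T\bar W-W_T\rangle\ge0$, and so
\[
\beta\langle N_T,\bar W\rangle\ge\langle N_T,W_T\rangle/R_T\ge R_{T+1}-R_T-\|N_T\|_F^2/(2R_T).
\]
Summing over $T$ gives $\liminf_T\langle W_T/R_T,\bar W\rangle\ge1/\beta$. Letting $\beta\downarrow1$ completes the proof.
\end{proof}

\end{document}
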